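# The Limits of Forgetting in Temporal Datalog

Claude

*Autonomous unpublished manuscript*

## Abstract

A stream reasoner must discard old facts if it is to run in limited memory. For temporal Datalog, deciding whether facts can be safely discarded is known to be undecidable when the query is part of the input, and tractable for fixed nonrecursive queries under mild restrictions. In this paper, we show that optimal forgetting cannot even be approximated. We construct a fixed query, evaluable in polynomial time, for which optimal forgetting retains at most six facts on average on a stream of random bits. Yet every deterministic algorithm that is correct on all streams stores $n-O(1)$ bits on average after $n$ steps of that stream, however it encodes its memory. A second query gives a similar gap against randomised algorithms. We also show that every nontrivial co-recursively enumerable language is polynomially equivalent to the forgetting problem of a fixed query, and that two weak forms of forward recursion, each tractable alone, are undecidable together. Finally, under the Strong Exponential Time Hypothesis, the degree of the polynomial in the nonrecursive case must grow exponentially with the query.

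## 1 Introduction

Monitoring applications run a single query for months over data that never stops arriving. Rules are a convenient way to write such queries, but they make it hard to tell which of the facts received so far are still needed.

**Example 1.** A warehouse tracks refrigerated containers with the following rules.

$$
\begin{aligned}
\mathit{Warm}(x,t)&\to\mathit{Spoilt}(x,t) &\qquad \mathit{Inspect}(t)&\to\mathit{Covered}(t)\\
\mathit{Spoilt}(x,t)&\to\mathit{Spoilt}(x,t+1) & \mathit{Covered}(t)\land\mathit{Beat}(t+1)&\to\mathit{Covered}(t+1)
\end{aligned}
$$

A container that has been warm stays spoilt, and an inspection remains valid while the monitoring system sends heartbeats. For the query $\mathit{Covered}$, everything before a missed heartbeat can be deleted. For $\mathit{Spoilt}$, some $\mathit{Warm}$ fact about each spoilt container must be kept forever.

Ronca et al. (2018a) formalised this question as the *forgetting* problem. They gave an online algorithm that consults the problem at each step and deletes the oldest facts as soon as this is safe. They proved that forgetting is undecidable, and that it is tractable in data complexity for nonrecursive queries under some technical assumptions.

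Their undecidability proof places the hard instance in the query, and so leaves room for improvement. A deployed query is fixed, and its own forgetting problem might be decidable. Even if it is not, an incomplete test or a better data structure might achieve nearly the same savings. We show that each of these hopes fails.

- **Fixed queries** (Section 4.1). Up to polynomial-time equivalence, every nontrivial co-recursively enumerable (co-r.e.) language is the forgetting problem of a fixed query. This holds for queries that are evaluable in polynomial time and whose answers never depend on future data.
- **Approximation** (Section 4.2). For one such query, the online algorithm with an oracle for forgetting keeps at most six facts on average on a random bit stream. In contrast, every deterministic reasoner that is correct on all streams eventually stores each new bit of that stream without loss. For another such query, the oracle algorithm keeps $O(1)$ facts on average, while a randomised reasoner with error $\varepsilon$ stores at least $n-3\sqrt n$ bits after $n$ steps with probability at least $1-2\varepsilon-o(1)$.
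- **Weak recursion** (Section 4.3). For forward-propagating queries, either kind of recursive rule in Example 1 can be added to the nonrecursive fragment without losing tractability. With both kinds, forgetting is undecidable for a fixed query.
- **Nonrecursive queries** (Section 4.4). Under the Strong Exponential Time Hypothesis (SETH), there are queries with $O(m)$ rules and quadratic-time evaluation for which forgetting requires a polynomial of degree $2^{\Omega(m)}$.

Our main result is the second. It places no restriction on running time or on the representation of memory. Moreover, the gap is caused by computability alone: for the first of the two queries, a noncomputable reasoner needs only $2\log_2 n+O(1)$ bits on *every* bit stream.

Proofs are given in the appendix.

## 2 Preliminaries

**Syntax.** We use temporal Datalog (Chomicki and Imieliński 1988) as presented by Ronca et al. (2018a). Constants are *objects* or integer *time points*. A time term is a time point or has the form $t+k$, with $t$ a variable and $k$ an integer. A predicate is *rigid* if all its arguments are objects, and *temporal* if it has one further, last argument for time. Predicates are extensional (EDB) or intensional (IDB). Rules are safe and negation-free, and a rule with a nonempty body has an IDB head.

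A *query* is a finite set of rules with a temporal IDB output predicate. A *dataset* $D$ is a finite set of EDB facts, and $D[\tau]$ consists of its rigid facts and its facts at times after $\tau$. A query is:

- *Boolean* if its output predicate, written $\mathit{Ans}$, has no object arguments;
- *nonrecursive* if its predicate dependency graph is acyclic;
- *constant-free* if it mentions no objects or time points;
- *connected* if each rule has at most one time variable, which occurs in the head if it occurs in the body;
- *forward-propagating* if it is constant-free and connected, and no body atom is later than the head of its rule.

**Semantics.** We write $Q(D,\tau)$ for the answers at time $\tau$ entailed by the rules of $Q$ and $D$. Entailment is monotone and is preserved by maps on objects that fix the objects of $Q$. For constant-free queries it is also invariant under shifting time.

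**Complexity.** Numbers are coded in unary. Query evaluation is PSpace-complete in data complexity (Chomicki and Imieliński 1988), and in P for forward-propagating queries (Ronca et al. 2018b).

## 3 Forgetting and Stream Reasoners

A *$\tau_{in}$-history* is a dataset with no facts after $\tau_{in}$. A *$\tau_{in}$-update* is a dataset of temporal facts, all after $\tau_{in}$. A query $Q$ has *zero delay* if $Q(D,\tau)=Q(D\cup U,\tau)$ for every $\tau$-history $D$ and $\tau$-update $U$.

**Definition 1** (Ronca et al. 2018a). An instance of $\mathrm{Forget}_Q$ is a tuple $\langle D,\tau_{in},\tau_{out},\tau_{mem}\rangle$, where $D$ is a $\tau_{in}$-history, $\tau_{mem}\le\tau_{in}$, and $\tau_{mem}\le\tau_{out}\le\tau_{in}+1$. The problem holds for it if
$$Q(D\cup U,\tau)=Q(D[\tau_{mem}]\cup U,\tau)$$
for every $\tau_{in}$-update $U$ and every $\tau\ge\tau_{out}$.

The original definition has $\tau_{out}\le\tau_{in}$. We also admit $\tau_{in}+1$ because the online algorithm reaches this value, but all our hardness reductions use $\tau_{out}=\tau_{in}$. Counterexamples can be enumerated, so $\mathrm{Forget}_Q$ is always co-r.e.

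A *stream* consists of a finite rigid *background* and a finite set of temporal EDB facts for each time $0,1,2,\dots$. On a zero-delay query, the online algorithm of Ronca et al. behaves as follows. It adds the facts at $\tau_{in}$ to its history and outputs the answers at $\tau_{in}$. It then repeatedly deletes the oldest remaining time point $\tau_{mem}$, for as long as $\mathrm{Forget}_Q$ holds with $\tau_{out}=\tau_{in}+1$. When these tests are answered by an oracle, we call it the *ideal algorithm*. We compare it with arbitrary programs.

**Definition 2.** A *reasoner* is a Turing machine that is invoked once per time point. At time $\tau$ it receives $\tau$, the facts at $\tau$, and its *state*, which is the bit string it returned at the previous invocation. At time $0$ it receives the background instead of a state. It halts with a new state and with true-or-false *verdicts* on some time points up to $\tau$.

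A reasoner is *correct* for a Boolean zero-delay query if, on every stream, every time point $\tau$ eventually receives a verdict, and the first such verdict says whether $\mathit{Ans}(\tau)$ is entailed. A *randomised* reasoner uses fresh coins at each invocation and halts almost surely. It has *error* $\varepsilon$ if the same condition holds with probability at least $1-\varepsilon$ for each stream and each $\tau$.

We charge a reasoner only for the length of its state. Its clock, running time and working space are free.

A *bit stream* has an empty background and exactly one *reading*, $\mathit{Bit}_0(\tau)$ or $\mathit{Bit}_1(\tau)$, at each time $\tau$. In the *random bit stream*, the readings are independent and uniform. We identify a word $w\in\{0,1\}^+$ with the history that has these readings at times $0,\dots,|w|-1$, and write $R(w)$ for the state of reasoner $R$ after reading it.

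**Definition 3.** The *retention set* $\mathrm{Keep}(Q)$ of a constant-free zero-delay query $Q$ consists of the words $w\in\{0,1\}^+$ for which $\mathrm{Forget}_Q$ fails on $\langle w,|w|-1,|w|,0\rangle$.

Intuitively, these are the words whose first bit is still needed.

**Proposition 1.** *$\mathrm{Keep}(Q)$ is r.e. and closed under nonempty prefixes. After reading a word $w$, the ideal algorithm retains the longest suffix of $w$ in $\mathrm{Keep}(Q)$, or nothing if there is none.*

## 4 Lower Bounds for Forgetting

Call a query *well-behaved* if it is Boolean, connected and constant-free, has zero delay, and can be evaluated in polynomial time in the data.

### 4.1 Fixed Queries

We first build a query that allows the future to inspect past readings, but only through tests from a prescribed r.e. set.

A *pattern* is a nonempty word over $\Sigma=\{0,1,*,\oplus\}$. A bit *fits* a letter if it equals that letter or the letter is $*$ or $\oplus$. A bit word fits a pattern of the same length if it does so letter by letter. It *matches* the pattern if, in addition, it has an even number of ones at the $\oplus$-positions. For a set $L$ of patterns, let $A(L)$ be the set of nonempty prefixes of words that match some pattern in $L$.

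The next lemma is a form of the classical fact that invalid computations are context-free (Hartmanis 1967).

**Lemma 1.** *For each r.e. set $L$ of patterns, there are an alphabet $\Gamma$ disjoint from $\Sigma$ and a context-free language $K\subseteq\Sigma^+\Gamma^+$ such that a pattern $p$ is in $L$ iff $pc\notin K$ for some $c\in\Gamma^+$.*

We now define the query $Q_L$. Its EDB predicates are $\mathit{Bit}_0$, $\mathit{Bit}_1$, $\mathit{Req}$, and $\mathit{Edge}_a$ for $a\in\Sigma\cup\Gamma$. The facts $\mathit{Edge}_a(x,y,\tau)$ form an edge-labelled directed graph $G_\tau$, in which paths may repeat vertices.

First, $Q_L$ defines $\mathit{Bad}(x,y,t)$ and $\mathit{Cert}(x,y,t)$ to hold when $G_t$ has a path from $x$ to $y$ with label in $K$ and in $\Gamma^+$, respectively. For this, take grammars in Chomsky normal form. Translate each production $X\to a$ into $\mathit{Edge}_a(x,y,t)\to X(x,y,t)$, and each production $X\to YZ$ into $Y(x,y,t)\land Z(y,z,t)\to X(x,z,t)$.

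The remaining rules are as follows, where $b,i,j\in\{0,1\}$ and $a\in\Sigma$, and where $\gamma$ ranges over $\mathit{Req}(x,y,z,t)$ and all atoms $\mathit{Edge}_{a'}(x,y,t)$.

$$
\begin{aligned}
\mathit{Bit}_b(t)&\to\mathit{Tick}(t) &&(1)\\
\mathit{Bit}_0(t)\land\mathit{Bit}_1(t)&\to\mathit{Clash}(t) &&(2)\\
\mathit{Tick}(t)\land\gamma&\to\mathit{Clash}(t) &&(3)\\
\mathit{Clash}(t)&\to\mathit{Clash}(t+1) &&(4)\\
\mathit{Clash}(t)&\to\mathit{Ans}(t) &&(5)\\
\mathit{Edge}_a(x,y,t+1)\land\mathit{Tick}(t)&\to\mathit{Copy}_a(x,y,t) &&(6)\\
\mathit{Copy}_a(x,y,t+1)\land\mathit{Tick}(t)&\to\mathit{Copy}_a(x,y,t) &&(7)\\
\mathit{Copy}_a(x,y,t)\land\mathit{Bit}_b(t)&\to\mathit{Step}_j(x,y,t) &&(8)\\
\mathit{Step}_j(x,y,t)&\to\mathit{Walk}_j(x,y,t) &&(9)\\
\mathit{Walk}_i(x,y,t-1)\land\mathit{Step}_j(y,z,t)&\to\mathit{Walk}_{(i+j)\bmod 2}(x,z,t) &&(10)\\
\mathit{Req}(x,y,z,t)\land\mathit{Bad}(x,z,t)&\to\mathit{Ans}(t) &&(11)\\
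\mathit{Req}(x,y,z,t)\land\mathit{Walk}_0(x,y,t-1)\land\mathit{Cert}(y,z,t)&\to\mathit{Ans}(t) &&(12)
\end{aligned}
$$

Rule (8) is included only when $b$ fits $a$. It has $j=1$ if $a=\oplus$ and $b=1$, and $j=0$ otherwise.

Intuitively, a request presents a pattern $p$ together with a certificate that $p\in L$. If the certificate is wrong, Rule (11) makes the answer true whatever the past was. Otherwise, Rules (6)–(10) and (12) compare $p$ with the latest readings. A *clash* is a time point that has both readings, or has a reading together with a $\mathit{Req}$ or $\mathit{Edge}$ fact.

**Lemma 2.** *If a dataset has a clash at or before $\tau$, then $\mathit{Ans}(\tau)$ is entailed. Otherwise, $\mathit{Ans}(\tau)$ is entailed iff the dataset contains a fact $\mathit{Req}(x,y,z,\tau)$ for which one of the following holds:*

1. *$G_\tau$ has a path from $x$ to $z$ with label in $K$;*
2. *$G_\tau$ has a path from $x$ to $y$ labelled by a pattern $p$ and a path from $y$ to $z$ with label in $\Gamma^+$, and the times $\tau-|p|,\dots,\tau-1$ all have readings, which together match $p$.*

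*In particular, $Q_L$ is well-behaved.*

For $p\in L$, choose $c\in\Gamma^+$ with $pc\notin K$. The *probe* $U_{p,\tau}$ consists of a simple path at time $\tau$ labelled $pc$ and the fact $\mathit{Req}(x,y,z,\tau)$. Here $x$ and $z$ are the ends of the path, and $y$ is the vertex between $p$ and $c$. By Lemma 2, adding this probe to a clash-free $(\tau-1)$-history yields $\mathit{Ans}(\tau)$ exactly when the last $|p|$ time points have readings that match $p$.

The *tail* of a clash-free $\tau_{in}$-history is the word of readings on the longest interval that ends at $\tau_{in}$ and has a reading at every point.

**Lemma 3.** *For a clash-free $\tau_{in}$-history $D$, $\mathrm{Forget}_{Q_L}$ fails on $\langle D,\tau_{in},\tau_{in}+1,\tau_{mem}\rangle$ iff the tail of $D$ has a suffix in $A(L)$ of length greater than $\tau_{in}-\tau_{mem}$. In particular, $\mathrm{Keep}(Q_L)=A(L)$.*

Together with Proposition 1, this determines which behaviours the ideal algorithm can have on bit streams. It also determines which complexities forgetting can have.

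**Theorem 1.** *A subset of $\{0,1\}^+$ is the retention set of a well-behaved query iff it is r.e. and closed under nonempty prefixes.*

**Theorem 2.** *For each co-r.e. language $X\subseteq\{0,1\}^*$ other than $\emptyset$ and $\{0,1\}^*$, there is a well-behaved query $Q$ such that $X$ and $\mathrm{Forget}_Q$ are equivalent under polynomial-time many-one reductions.*

Thus $\mathrm{Forget}_Q$ can be undecidable, and it can also be decidable without being decidable within any prescribed computable time bound.

### 4.2 Memory of Stream Reasoners

**The deterministic case.** We reserve the header $1^e0$ for the $e$-th machine. If that machine ever confuses two continuations of its header, we put one of them into $L$. A probe can then tell the two apart, so the machine is incorrect. Each machine contributes at most one word, and so the retention set remains very thin.

**Theorem 3.** *There is a well-behaved query with the following properties.*

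1. *On the random bit stream, the expected number of facts retained by the ideal algorithm is at most $6$ after every step. Over all bit streams, it can retain at most $1+n(n+1)/2$ different words after $n$ steps.*
2. *For each correct deterministic reasoner $R$, there is a word $h$ such that $R(uhv)\ne R(u'hv')$ whenever $|u|=|u'|$, $|v|=|v'|$ and $v\neq v'$. Hence, on the random bit stream, the expected length of the state of $R$ after $n$ steps is at least $n-O(1)$, where the constant depends on $R$.*

Correctness on all streams is essential, since the query has no answers on a bit stream itself. The ideal algorithm meets the same requirement: it remains ready for every possible future request.

Neither side of the gap can be substantially improved. Storing everything takes $n+O(1)$ bits on bit streams. If the ideal memory were bounded always, and not just on average, then $\mathrm{Keep}(Q)$ would be finite, and a reasoner could imitate the ideal algorithm on bit streams by table lookup.

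Backward propagation is also necessary. For a forward-propagating query, it suffices to store the facts derived at the last few time points (Ronca et al. 2018b), which takes $O(1)$ bits on a bit stream.

**The randomised case.** The probes used above are equality tests, which invite hashing. To defeat randomised reasoners, we leave most positions of the continuation unconstrained and allow a probe to request any parity of them.

**Theorem 4.** *There is a well-behaved query such that, on the random bit stream:*

1. *the expected number of facts retained by the ideal algorithm is bounded by a constant; and*
2. *for each randomised reasoner with error $\varepsilon<1/2$, the state after $n$ steps has fewer than $n-3\sqrt n$ bits with probability at most $2\varepsilon+o(1)$.*

The term $2\varepsilon$ is optimal, because a reasoner can decide with probability $2\varepsilon$ to discard all input and guess.

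### 4.3 Weak Recursion

We next ask how little recursion suffices for undecidability.

**Definition 4.** A *persistence rule* has the form $P(\mathbf x,t)\to P(\mathbf x,t+1)$, with $\mathbf x$ a tuple of distinct variables. A *streak rule* has the form $P(t)\land C(t+1)\to P(t+1)$.

**Proposition 2.** *$\mathrm{Forget}_Q$ is in P if*

1. *$Q$ becomes nonrecursive when its persistence rules are deleted; or*
2. *$Q$ is forward-propagating and becomes nonrecursive when its streak rules are deleted.*

The first case needs neither connectedness nor the absence of time points, which Ronca et al. (2018a) assume for nonrecursive queries. We now show that the two cases cannot be combined.

**Definition 5.** A *tile system* consists of a finite set $T$ partitioned into *top* and *low* tiles, a top tile $\alpha$, a low tile $\omega$, and relations $H,V\subseteq T^2$. No pair in $H$ ends in $\alpha$ or leads from a low tile to a top tile.

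A *solution* is a word $c_0\dots c_\ell$ together with an integer $d\ge1$, such that:

- $c_0=\alpha$ and $c_\ell=\omega$;
- all consecutive pairs of tiles are in $H$;
- whenever $c_i$ is low, $i\ge d$ and $(c_{i-d},c_i)\in V$.

**Lemma 4.** *Solvability of tile systems is undecidable.*

We describe a tile system $S$ by a background $B_S$. In it, $\mathit{First}$, $\mathit{Last}$, $\mathit{Top}$ and $\mathit{Low}$ hold for $\alpha$, $\omega$, the top tiles and the low tiles, respectively. The predicates $\mathit{Diff}$, $\mathit{BadH}$ and $\mathit{BadV}$ hold for the pairs of distinct tiles, the pairs in $T^2\setminus H$, and the pairs in $T^2\setminus V$.

The query $Q_{\mathrm{tile}}$ has temporal EDB predicates $\mathit{Tile}$, $\mathit{Name}$, $\mathit{Ref}$, $\mathit{Log}$ and $\mathit{Ask}$. It consists of persistence rules for $\mathit{Seen}$, $\mathit{Had}$, $\mathit{Off}$, $\mathit{Err}$ and $\mathit{Logged}$, together with the following rules.

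$$
\begin{aligned}
\mathit{Name}(x,t)&\to\mathit{Seen}(x,t) &&(13)\\
\mathit{Name}(x,t)\land\mathit{Tile}(c,t)&\to\mathit{Had}(x,c,t) &&(14)\\
\mathit{Name}(x,t)\land\mathit{Seen}(y,t)&\to\mathit{Off}(x,y,t) &&(15)\\
\mathit{Seen}(x,t-2)\land\mathit{Name}(y,t)&\to\mathit{Off}(x,y,t) &&(16)\\
\mathit{Tile}(c,t)\land\mathit{Tile}(c',t)\land\mathit{Diff}(c,c')&\to\mathit{Err}(t) &&(17)\\
\mathit{Tile}(c,t-1)\land\mathit{Tile}(c',t)\land\mathit{BadH}(c,c')&\to\mathit{Err}(t) &&(18)\\
\mathit{Ref}(x,t)\land\mathit{Had}(x,c,t)\land\mathit{Tile}(c',t)\land\mathit{BadV}(c,c')&\to\mathit{Err}(t) &&(19)\\
\mathit{Ref}(x,t-1)\land\mathit{Ref}(y,t)\land\mathit{Off}(x,y,t)&\to\mathit{Err}(t) &&(20)\\
\mathit{Seen}(x,t-1)\land\mathit{Tile}(c,t)\land\mathit{First}(c)&\to\mathit{Err}(t) &&(21)\\
\mathit{Tile}(c,t)\land\mathit{Top}(c)&\to\mathit{Ok}(t) &&(22)\\
\mathit{Tile}(c,t)\land\mathit{Low}(c)\land\mathit{Ref}(x,t)\land\mathit{Seen}(x,t-1)&\to\mathit{Ok}(t) &&(23)\\
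\mathit{Tile}(c,t)\land\mathit{First}(c)&\to\mathit{Run}(t) &&(24)\\
\mathit{Run}(t)\land\mathit{Ok}(t+1)&\to\mathit{Run}(t+1) &&(25)\\
\mathit{Run}(t)\land\mathit{Tile}(c,t)\land\mathit{Last}(c)&\to\mathit{Done}(t) &&(26)\\
\mathit{Log}(x,t)&\to\mathit{Logged}(x,t) &&(27)\\
\mathit{Done}(t)\land\mathit{Ask}(x,t)\land\mathit{Logged}(x,t)&\to\mathit{Ans}(t) &&(28)\\
\mathit{Err}(t)&\to\mathit{Ans}(t) &&(29)
\end{aligned}
$$

Intuitively, the streak rule (25) forces every low tile to refer to an earlier time point. Rule (20) forces consecutive references to have consecutive targets, so all references span the same distance $d$.

**Lemma 5.** *If $B_S$ and some temporal facts entail $\mathit{Done}(\tau)$ but not $\mathit{Err}(\tau)$, then $S$ is solvable. Conversely, if $S$ is solvable, then such facts exist, and they can be taken to be $\mathit{Tile}$, $\mathit{Name}$ and $\mathit{Ref}$ facts at arbitrarily late times.*

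**Theorem 5.** *The query $Q_{\mathrm{tile}}$ is forward-propagating, and it becomes nonrecursive when five persistence rules and one streak rule are deleted. Furthermore:*

1. *$\mathrm{Forget}_{Q_{\mathrm{tile}}}$ is undecidable.*
2. *For each correct deterministic reasoner, there is a background with the following property. On all streams with that background whose temporal facts are $\mathit{Log}$ facts, the ideal algorithm retains no temporal fact, whereas the reasoner's state and the current time determine the set of all objects logged so far.*

### 4.4 Nonrecursive Queries

Finally, we consider the cost of forgetting in the fragment known to be tractable. Let $Q_m$ consist of the following $2m+4$ rules, where $0\le i<m$.

$$
\begin{aligned}
\mathit{Vertex}(x,t-1)&\to\mathit{Tree}_0(x,t)\\
\mathit{Far}(x,u,t-1)&\to\mathit{Miss}_0(x,u,t)\\
\mathit{Node}(x,y,z,t)\land\mathit{Tree}_i(y,t)\land\mathit{Tree}_i(z,t)&\to\mathit{Tree}_{i+1}(x,t)\\
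\mathit{Node}(x,y,z,t)\land\mathit{Miss}_i(y,u,t)\land\mathit{Miss}_i(z,u,t)&\to\mathit{Miss}_{i+1}(x,u,t)\\
\mathit{Old}(t-2)\land\mathit{Tree}_m(x,t)&\to\mathit{Ans}(t)\\
\mathit{Miss}_m(x,u,t)&\to\mathit{Ans}(t)
\end{aligned}
$$

Intuitively, an update selects $2^m$ vertices of a graph stored in the history. An $\mathit{Old}$ fact matters only if the selected vertices dominate the graph.

**Theorem 6.** *Each $Q_m$ is nonrecursive and forward-propagating, and it can be evaluated in time $\tilde O(N^2)$ on inputs of size $N$. The problem $\mathrm{Forget}_{Q_m}$ is decidable in time $N^{O(2^m)}$. Under SETH, it is not decidable in time $O(N^{2^{m-1}-\delta})$ for any $m\ge2$ and $\delta>0$.*

## 5 Related Work

The closest work is that of Ronca et al. (2018a), who introduced both the problem and the online algorithm. Their reduction from Datalog containment (Shmueli 1993) uses a one-fact history and a varying query. Our constructions share its device of one rule that needs an old fact and another that can make the first redundant.

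Later work studies data-independent window and delay problems, and regains decidability by, for example, fixing the object domain (Ronca et al. 2018b; 2022). Wałęga, Kaminski, and Cuenca Grau (2019) give streaming algorithms for forward-propagating DatalogMTL. We know of no earlier lower bound for forgetting with a fixed query, and of no comparison between the ideal algorithm and arbitrary computable reasoners.

In databases, Chomicki (1995) and Toman (2001) bound the history needed for first-order temporal constraints and queries. Garcia-Molina, Labio, and Yang (1998) expire warehouse data. Arasu et al. (2002) characterise bounded-memory evaluation for a class of conjunctive stream queries. Their lower bounds count the histories that must be distinguished, a method that cannot yield Theorem 3. Cao et al. (2014) study the data complexity of a related question, namely whether extending a database can change a query's answers. Artale et al. (2025) use eventuality operators to detect faulty counter-machine encodings in temporal Datalog, for a different decision problem.

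Several ingredients of our proofs are classical. Besides Hartmanis's encoding, the sparse diagonalisation in Section 4.2 is modelled on the simple set of Post (1944). The Fourier estimate for Theorem 4 is the usual argument for the inner product function (cf. Chor and Goldreich 1988). Lemma 4 rests on a result of Yang (2014), and Theorem 6 on one of Pătraşcu and Williams (2010).

## 6 Conclusion and Future Work

We have shown that the undecidability of forgetting is not avoided by fixing the query, accepting an approximation, changing the representation of memory, or using randomness. There are fixed queries for which almost everything may be forgotten, yet no correct algorithm can forget more than a vanishing fraction of its input. Tractability extends beyond nonrecursive queries, but it fails once two simple forms of recursion are combined.

Theorem 5 gives a memory gap for a forward-propagating query, but its background depends on the reasoner. We leave open whether a forward-propagating query over streams with objects can defeat all reasoners on a single stationary random stream, as in Theorem 3.

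## A Proofs for Section 3

**Proof of Proposition 1.** The set is r.e. because $\mathrm{Forget}_Q$ is co-r.e.

Let $w\notin\mathrm{Keep}(Q)$ be nonempty and let $b$ be a bit. The reading $\mathit{Bit}_b(|w|)$ together with any $|w|$-update is a $(|w|-1)$-update. Hence $wb\notin\mathrm{Keep}(Q)$, which proves closure under prefixes.

For the last claim, we use induction on the input. Suppose the algorithm retains $r$ and then reads $b$. By shift invariance, it deletes letters from the front of $rb$ until the remainder is empty or in $\mathrm{Keep}(Q)$. If a suffix $vb$ of the whole input is in $\mathrm{Keep}(Q)$, then $v$ is empty or in $\mathrm{Keep}(Q)$, so $v$ is a suffix of $r$ by the inductive hypothesis. The algorithm therefore stops at the longest such suffix. ∎

## B Proofs for Section 4.1

**Proof of Lemma 1.** Take a Turing machine that accepts $L$. Write an accepting computation as its sequence of configurations, separated by $\#$ and with every second one reversed. On input $p$, it thus begins with $q_0p\#$. The words that are not accepting computations form a context-free language (Hartmanis 1967; Hopcroft and Ullman 1979, Section 8.6).

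Let $\Gamma$ be a fresh copy of the alphabet of computations, and let $c\mapsto\bar c$ map copies to originals. Let $K$ contain each $pc$, with $p\in\Sigma^+$ and $c\in\Gamma^+$, such that $\bar c$ does not begin with $\#$ or $q_0p\bar c$ is not an accepting computation. Context-free languages are closed under left quotient by a letter, inverse homomorphism, union, and intersection with regular languages. Hence $K$ is context-free, and it has the stated property by construction. ∎

**Proof of Lemma 2.** The first claim follows from Rules (1)–(5). Assume that there is no clash up to $\tau$. Then $\mathit{Ans}(\tau)$ can only be derived by Rule (11) or (12), both of which need a $\mathit{Req}$ fact at $\tau$. Assume that there is one, so that $\tau$ has no reading. Rule (11) corresponds to Condition 1.

Let $\sigma$ be the last time before $\tau$ with no reading. There are no $\mathit{Copy}$ facts at $\tau$, and no $\mathit{Edge}$ facts strictly between $\sigma$ and $\tau$. By downward induction on $s$, for $\sigma<s<\tau$ and $a\in\Sigma$, the fact $\mathit{Copy}_a(x,y,s)$ is entailed iff $\mathit{Edge}_a(x,y,\tau)$ is in the dataset.

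There are no $\mathit{Step}$ or $\mathit{Walk}$ facts at $\sigma$. By upward induction on $s$, for $\sigma<s<\tau$, the fact $\mathit{Walk}_j(x,y,s)$ is entailed iff $G_\tau$ has a path from $x$ to $y$ labelled by a pattern $p$ such that:

- $|p|\le s-\sigma$;
- the $|p|$ readings ending at $s$ fit $p$;
- those at the $\oplus$-positions sum to $j$ modulo 2.

Taking $s=\tau-1$ and $j=0$ shows that Rule (12) corresponds to Condition 2.

The characterisation mentions no fact after $\tau$, so $Q_L$ has zero delay. Apart from $\mathit{Clash}$ and $\mathit{Ans}$, facts are derived only at time points that occur in the data. Evaluation therefore takes polynomial time. ∎

**Proof of Lemma 3.** Let $v\in A(L)$ be a suffix of the tail with $|v|>\tau_{in}-\tau_{mem}$. Choose $v'$ such that $vv'$ matches some $p\in L$. Let $U$ consist of the readings $v'$, starting at $\tau_{in}+1$, and the probe $U_{p,\tau}$ with $\tau=\tau_{in}+|v'|+1$. Then $D\cup U$ entails $\mathit{Ans}(\tau)$. The first reading of $v$ is at or before $\tau_{mem}$, so $D[\tau_{mem}]\cup U$ does not entail it.

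Conversely, suppose that for some $\tau>\tau_{in}$, the fact $\mathit{Ans}(\tau)$ follows from $D\cup U$ but not from $D[\tau_{mem}]\cup U$. Then $U$ has no clash up to $\tau$, and hence neither does $D\cup U$. Condition 1 of Lemma 2 depends only on $U$, so it fails for every request at $\tau$.

Thus Condition 2 holds in $D\cup U$, with path labels $p$ and $c$. Since Condition 1 fails, $pc\notin K$, and so $p\in L$. The word matching $p$ ends at $\tau-1\ge\tau_{in}$. It must start at or before $\tau_{mem}$, for otherwise Condition 2 would also hold in $D[\tau_{mem}]\cup U$. Its part up to $\tau_{in}$ is the required suffix. ∎

**Proof of Theorem 1.** Necessity is Proposition 1. For sufficiency, regard the given set as a set $L$ of patterns. Then $\mathrm{Keep}(Q_L)=A(L)=L$ by Lemma 3. ∎

**Proof of Theorem 2.** For $x=x_1\dots x_k$, let
$$\mathrm{code}(x)=11\,0x_1\,0x_2\cdots 0x_k\,0\,11.$$
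The factor $11$ occurs only at the two ends, so no code word is a proper prefix or proper suffix of another. Let $P$ be the regular set of nonempty proper prefixes of code words, and let
$$L=P\cup\{\mathrm{code}(x):x\notin X\}.$$
This set is r.e. and satisfies $A(L)=L$. Let $Q=Q_L$.

For the reduction from $X$, let $w=\mathrm{code}(x)$ and consider the instance $\langle w,|w|-1,|w|-1,0\rangle$. There is no answer at $|w|-1$, with or without the first reading. By Lemma 3, $\mathrm{Forget}_Q$ holds iff $w\notin L$, that is, iff $x\in X$.

For the reduction to $X$, take an arbitrary instance and proceed as follows.

1. Compare the answers over $D$ and $D[\tau_{mem}]$ at the times $\tau_{out},\dots,\tau_{in}$. These do not depend on the update. Reject if they differ.
2. If $D[\tau_{mem}]$ has a clash, accept, since all later answers are true in both cases.
3. If only $D$ has a clash, reject, since the empty update gives different answers at $\tau_{in}+1$.
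4. Otherwise, consider the suffixes of the tail that are longer than $\tau_{in}-\tau_{mem}$. Reject if one of them is in $P$. At most one is a code word. If none is, accept. If one is $\mathrm{code}(x)$, output $x$.

Here accepting and rejecting mean outputting a fixed member and a fixed nonmember of $X$, respectively. The procedure runs in polynomial time, and its last step is correct by Lemma 3. ∎

## C Proofs for Section 4.2

Let $h_e=1^e0$ for $e\ge1$. Fix an encoding of facts as strings, and let $W_n$ be the number of facts retained by the ideal algorithm after $n$ steps of the random bit stream. By Proposition 1 and Lemma 3, for the query $Q_L$ we have
$$\mathbb E[W_n]\le\sum_{\ell\ge1}\ell\,2^{-\ell}\,|A(L)\cap\{0,1\}^\ell|.\tag{30}$$

**Proof of Theorem 3.** Enumerate all deterministic machines as $R_1,R_2,\dots$. For each $e$, search by dovetailing for words $u,u',v,v'$ with $|u|=|u'|$, $|v|=|v'|$ and $v\ne v'$, such that $R_e(uh_ev)$ and $R_e(u'h_ev')$ are defined and equal. If the search succeeds, put $h_ev$ into $L$ for the first quadruple found. The resulting set $L$ is r.e., and our query is $Q_L$.

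*Property 1.* A word of length $\ell$ in $A(L)$ is either $1^\ell$ or a prefix of the single word contributed by some $e<\ell$. There are thus at most $\ell$ such words. By (30), $\mathbb E[W_n]\le\sum_\ell\ell^22^{-\ell}=6$. The word retained after $n$ steps is empty or a member of $A(L)$ of length at most $n$, which leaves at most $1+n(n+1)/2$ possibilities.

*Property 2.* Let $R=R_e$ be correct for $Q_L$, and suppose that the search for $e$ succeeds. Put $p=h_ev$ and $\tau=|up|$. Extend both $uh_ev$ and $u'h_ev'$ by the probe $U_{p,\tau}$, followed by empty time points. The first stream entails $\mathit{Ans}(\tau)$ and the second does not. However, $R$ enters time $\tau$ in the same state on both streams and receives the same input from then on. It therefore gives the same verdict on $\tau$, a contradiction. So the search fails, and $h=h_e$ is as required.

Let $T$ be the number of random bits read when the first occurrence of $h$ is completed. Then $\mathbb E[T]<\infty$. Condition on $T\le n$ and on the first $T$ bits. The remaining $n-T$ bits are uniform, and distinct values lead to distinct states. Hence, for each integer $j\ge0$, the state is shorter than $n-T-j$ with probability at most $2^{-j}$. Summing over $j$ shows that its conditional expected length is at least $n-T-2$. This bound is trivial when $T>n$. The expected length is therefore at least $n-\mathbb E[T]-2$. ∎

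**Proof of Theorem 4.** Enumerate as $(R_e,\varepsilon_e)$ all pairs consisting of a probabilistic machine and a rational in $[0,1/2)$. An *$e$-frame* is a pattern over $\{0,1,*\}$ that begins with $h_e$ and in which a position $i>e+1$ holds $*$ iff $i$ is not a perfect square. Let $k(f)$ be the number of stars in a frame $f$.

For each $e$, search for a word $u$, an $e$-frame $f$ and an integer $m\ge0$ such that
$$\Pr\big[\,R_e(uv)\text{ is defined and }|R_e(uv)|<m\,\big]>2\varepsilon_e+2^{(m-k(f))/2}.\tag{31}$$
The probability is over the coins of $R_e$ and a uniform word $v$ fitting $f$. It can be computably approximated from below, so (31) is semidecidable. For the first triple found, put into $L$ all patterns obtained from $f$ by changing any subset of its stars to $\oplus$. Again $L$ is r.e., and our query is $Q_L$.

*Property 1.* The words of length $\ell$ that a given $e$ contributes to $A(L)$ all agree on the $\lfloor\sqrt\ell\rfloor$ square positions. Each $e\ge\ell$ can contribute only $1^\ell$. By (30),
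$$\mathbb E[W_n]\le\sum_\ell\ell^22^{-\lfloor\sqrt\ell\rfloor}<\infty.$$

*Property 2.* We first show that the search for $e$ fails if $R_e$ is a reasoner for $Q_L$ with error $\varepsilon_e$. Suppose that it finds $u$, $f$ and $m$. Put $k=k(f)$ and $\tau=|u|+|f|$. For $d,y\in\{0,1\}^k$, let $v_d$ be obtained from $f$ by filling its stars with $d$, and let $f_y$ be obtained by changing the stars selected by $y$ to $\oplus$. Then $f_y\in L$, and $v_d$ matches $f_y$ iff $d\cdot y$ is even.

Resume $R_e$ at time $\tau$ in a state $s$, on the probe $U_{f_y,\tau}$ followed by empty time points. Let $g_s(y)$ be the expected value of its first verdict on $\tau$, counting true as $1$, false as $-1$, and no verdict as $0$. Put
$$\hat g_s(d)=2^{-k}\sum_y g_s(y)(-1)^{d\cdot y}.$$
Then $|\hat g_s(d)|\le1$, and $\sum_d\hat g_s(d)^2\le1$ by Parseval's identity.

Let $d$ be uniform and let $S=R_e(uv_d)$. For each fixed $d$ and $y$, correctness gives $\mathbb E[g_S(y)\mid d]\,(-1)^{d\cdot y}\ge1-2\varepsilon_e$. Averaging over $y$ and $d$ yields
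$$\mathbb E[\hat g_S(d)]\ge1-2\varepsilon_e.$$

Let $I$ be the indicator of $|S|<m$. Each pair $(d,s)$ has probability at most $2^{-k}$, and there are fewer than $2^m$ strings shorter than $m$. By the Cauchy–Schwarz inequality,
$$\mathbb E[I\,\hat g_S(d)]^2\le\mathbb E[I\,\hat g_S(d)^2]\le\sum_{|s|<m}\sum_d2^{-k}\hat g_s(d)^2\le2^{m-k}.$$
Hence $1-2\varepsilon_e\le1-\Pr[I=1]+2^{(m-k)/2}$, which contradicts (31). So (31) fails for every $u$, $f$ and $m$.

Now let $R$ have error $\varepsilon$, and choose $e$ with $R_e=R$ and $\varepsilon_e\ge\varepsilon$. Let $n\ge9$, and let $T$ be the number of random bits read when the first occurrence of $h_e$ is completed. Condition on $T\le\sqrt n$, on the first $T$ bits $uh_e$, and on the bits at square positions counted from the end of $u$. The first $n$ bits then have the form $uv$, where $v$ is uniform among the words fitting an $e$-frame $f$ with
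$$k(f)\ge n-T-\sqrt n\ge n-2\sqrt n.$$
Applying the failure of (31) with $m=\lceil n-3\sqrt n\rceil$, we obtain
$$\Pr\big[\text{the state has fewer than }n-3\sqrt n\text{ bits}\big]\le\Pr[T>\sqrt n]+2\varepsilon_e+2^{(1-\sqrt n)/2}.$$
The right-hand side tends to $2\varepsilon_e$, and $\varepsilon_e$ can be chosen arbitrarily close to $\varepsilon$. ∎

## D Proofs for Section 4.3

**Proof of Proposition 2.** A counterexample is a triple $(U,\tau,\mathbf a)$ such that $\mathbf a$ is an answer at $\tau\ge\tau_{out}$ over $D\cup U$ but not over $D[\tau_{mem}]\cup U$.

*Case 1.* A fact over a persistent predicate holds at $t$ iff it is derived by some other rule at a time $t'\le t$. We can therefore unfold $Q$ into a finite union of conjunctive queries over EDB atoms, with difference constraints on time. Time variables that occur neither in an atom nor in the output can be eliminated from such constraints. Thus there is a constant $c$ such that each conjunctive query has at most $c$ atoms and only constraints $s-s'\le k$ with $|k|\le c$. Here $s$ and $s'$ are times of atoms, the output time, or $0$.

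Given a counterexample, shrink $U$ to the at most $c$ facts used to obtain the answer. By monotonicity, it remains a counterexample. Rename the objects that occur in neither $D$ nor $Q$ into a pool of constant size.

Let $\tau_0=\max(\tau_{in},0)$. List $\tau_0$ and those among $\tau$ and the times in $U$ that exceed it, and shorten every gap longer than $c+1$ in this list to $c+1$. This preserves the truth value of every constraint, and hence preserves the counterexample. All its times are now at most $\tau_0+(c+1)^2$. There are polynomially many candidates of this form, and each can be checked in polynomial time.

*Case 2.* Answers at $\tau\le\tau_{in}$ do not depend on $U$ and can be compared directly, so consider $\tau>\tau_{in}$. Call a temporal IDB predicate without object arguments a *flag*. Every dependency cycle passes through a flag, so all other IDB predicates can be unfolded in rule bodies. We obtain rules that derive flags or answers from flags and EDB atoms lying at most $\rho$ steps back, for some constant $\rho$.

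Given a counterexample, choose a derivation that uses one rule instance for each flag fact and one for the answer. Give each instance private copies of the objects that occur in neither $D$ nor $\mathbf a$. Let $U'$ consist of the facts after $\tau_{in}$ used by the resulting instances. The instances communicate only through flags, so the answer follows from $D\cup U'$. It does not follow from $D[\tau_{mem}]\cup U'$, since $U'$ maps into $U$ by a map that fixes $D$ and $\mathbf a$.

The update $U'$ has a bounded number of facts at each time point. Let two instances use the same names for their private objects if they have the same head predicate and their head times are congruent modulo $2\rho+1$. This renaming is injective on every interval of $\rho+1$ time points, so it changes neither the flags nor the answer $\mathbf a$. A constant number of new objects therefore suffices.

We can now guess such an update one time point at a time. A configuration at time $s$ records:

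- the tuple $\mathbf a$ and the value $\min(s-\tau_{in},\rho)$;
- the last $\rho$ time points of the update;
- the flags at the last $\rho$ time points, both over $D$ and over $D[\tau_{mem}]$.

There are polynomially many configurations, and the initial flags and the transitions are computable in polynomial time. Finding a counterexample is thus a reachability problem in a graph of polynomial size. ∎

**Proof of Lemma 4.** It is undecidable whether a finite set of polyominoes tiles some rectangle by translations (Yang 2014, Theorem 1.2). Cut each polyomino into unit squares. Give each internal edge its own colour, and colour all other edges white. The question becomes whether these squares tile a rectangle with matching colours and a white boundary. By stacking two copies, we may require at least two rows.

Our tiles are three separators $\alpha,\sharp,\omega$ and up to three versions of each square. Each square has a *middle* version. It has a *first* version if its upper edge is white, and a *last* version if its lower edge is white. The top tiles are $\alpha$ and the first versions.

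Choose $H$ so that the $H$-consistent words from $\alpha$ to $\omega$ are exactly the words
$$\alpha\,r_1\,\sharp\,r_2\,\sharp\cdots\sharp\,r_k\,\omega\qquad(k\ge2)$$
in which each $r_i$ is a nonempty, horizontally matching row with white ends, $r_1$ uses first versions, $r_k$ uses last versions, and the other rows use middle versions. These conditions concern adjacent symbols only, and they can be imposed with no pair ending in $\alpha$ or leading from low to top. Let $V$ contain all pairs of separators and all vertically matching pairs of versions of squares.

A tiled rectangle yields a solution, with $d$ one more than its width. Conversely, in a solution the first $\sharp$ lies $d$ positions after a separator, which must be $\alpha$. By $V$, the separators then occur exactly at the multiples of $d$. The rows therefore have equal length and form a tiled rectangle. ∎

**Proof of Lemma 5.** Suppose that $\mathit{Done}(\tau)$ is entailed and $\mathit{Err}(\tau)$ is not. By persistence, no error is derived at any time up to $\tau$. After shifting time, we may assume that $\tau=\ell\ge0$, that $\mathit{Tile}(\alpha,0)$ and $\mathit{Tile}(\omega,\ell)$ hold, and that $\mathit{Ok}(i)$ holds for $1\le i\le\ell$.

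By Rule (17), each $i\in[0,\ell]$ has exactly one tile $c_i\in T$. By Rule (18), consecutive tiles are in $H$. The low positions therefore form an interval $[m,\ell]$ with $m\ge1$. For each $i$ in this interval, Rule (23) provides $x_i$ and $s_i<i$ with $\mathit{Ref}(x_i,i)$ and $\mathit{Name}(x_i,s_i)$. By Rule (21), $s_i\ge0$.

Let $m<i\le\ell$. If $s_i\le s_{i-1}$, then Rule (15) and persistence give $\mathit{Off}(x_{i-1},x_i,i)$. If $s_i\ge s_{i-1}+2$, then Rule (16) and persistence give the same fact. Either case triggers Rule (20), so $s_i=s_{i-1}+1$. Hence $s_i=i-d$ for a fixed $d\ge1$. Finally, $\mathit{Had}(x_i,c_{i-d},i)$ holds, so Rule (19) forces $(c_{i-d},c_i)\in V$. We have found a solution.

Conversely, take a solution, distinct objects $x_0,\dots,x_\ell$ and any start time $\sigma$. Use the facts $\mathit{Tile}(c_i,\sigma+i)$ and $\mathit{Name}(x_i,\sigma+i)$ for all $i$, and $\mathit{Ref}(x_{i-d},\sigma+i)$ for each low $c_i$. These entail $\mathit{Done}(\sigma+\ell)$. The predicate $\mathit{Off}$ never relates $x_j$ to $x_{j+1}$, the predicate $\mathit{Had}$ relates $x_j$ only to $c_j$, and $\alpha$ occurs only at the start. Hence none of Rules (17)–(21) applies. ∎

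**Proof of Theorem 5.** The syntactic claims hold by inspection. Note that $\mathit{Done}$ and $\mathit{Err}$ do not depend on $\mathit{Log}$ or $\mathit{Ask}$. Lemma 5 then has two consequences for streams with background $B_S$.

- If $S$ is unsolvable, then $\mathit{Ans}(\tau)$ holds iff $\mathit{Err}(\tau)$ does. No $\mathit{Log}$ fact ever affects an answer.
- If $S$ is solvable, then every history whose temporal facts are $\mathit{Log}$ facts can be continued by the facts from Lemma 5 and a fact $\mathit{Ask}(a,\tau)$. In this continuation, $\mathit{Ans}(\tau)$ holds iff $a$ was logged.

Consequently, $\mathrm{Forget}_{Q_{\mathrm{tile}}}$ holds for $\langle B_S\cup\{\mathit{Log}(a,0)\},0,0,0\rangle$ iff $S$ is unsolvable. With Lemma 4, this proves Property 1.

For Property 2, fix a correct reasoner. Let $Z$ be the set of systems $S$ for which, with background $B_S$, two equally long sequences of sets of $\mathit{Log}$ facts log different sets of objects but lead to the same state. The set $Z$ is r.e. By the second consequence and correctness, it contains only unsolvable systems. Solvability is r.e. and undecidable, so the unsolvable systems do not form an r.e. set. Hence some unsolvable $S$ lies outside $Z$. By the first consequence, the background $B_S$ is as required. ∎

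## E Proofs for Section 4.4

**Proof of Theorem 6.** Each recursion-free step from level $i$ to level $i+1$ is determined by one $\mathit{Node}$ fact and at most one further object. Evaluating the levels in order therefore takes time $\tilde O(N^2)$. The unfoldings of $Q_m$ have $O(2^m)$ atoms, so the search in Case 1 of Proposition 2 examines $N^{O(2^m)}$ candidates. This gives the upper bound.

For the lower bound, take a nonempty graph with $n$ vertices. Let $D$ contain $\mathit{Old}(0)$, the fact $\mathit{Vertex}(v,1)$ for each vertex $v$, and the fact $\mathit{Far}(v,u,1)$ for each ordered pair of distinct nonadjacent vertices. Consider the instance $\langle D,1,1,0\rangle$. Deleting $\mathit{Old}(0)$ can affect only the answer at time $2$. Hence forgetting fails iff some update yields a $\mathit{Tree}_m$ fact at time $2$ but no $\mathit{Miss}_m$ fact at time $2$.

Given such an update, the leaves of a derivation of $\mathit{Tree}_m(x,2)$ name at most $2^m$ vertices. If some vertex $u$ were far from all of them, the same $\mathit{Node}$ facts would derive $\mathit{Miss}_m(x,u,2)$. These vertices therefore form a dominating set.

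Conversely, suppose that there is a dominating set of size at most $2^m$. List it, with repetitions, at the leaves of a complete binary tree of depth $m$ with fresh inner nodes, and describe this tree by $\mathit{Node}$ facts at time $2$. Then $\mathit{Tree}_m$ holds at the root. A $\mathit{Miss}_m$ fact could hold only at the root, and it would require a vertex far from all the leaves. No such vertex exists.

Thus forgetting fails iff the graph has a dominating set of size at most $k=2^m$. Under SETH, this cannot be decided in time $O(n^{k-\delta'})$ for any $k\ge3$ and $\delta'>0$ (Pătraşcu and Williams 2010). Our instance has size $N=\tilde O(n^2)$. An algorithm running in time $O(N^{2^{m-1}-\delta})$, where we may assume $\delta\le1$, would therefore decide the dominating set problem in time $\tilde O(n^{k-2\delta})$, contradicting SETH. ∎
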